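# Training by Repetition for Discrete Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a Bayesian network classifier is usually measured by letting its probability tables vary freely. In practice the tables are obtained by counting examples. We ask whether counting can always attain the minimum training error that the structure allows, if examples may be repeated. We consider categorical predictors that are all children of the class, with symmetric Dirichlet smoothing such as Laplace's. For two classes, we prove that the answer is positive if and only if, for every V-structure among the predictors, each remaining predictor is a parent of the collider or a child of all three nodes. This includes naive Bayes and every predictor sub-graph without V-structures. The repetitions come from a fixed point, and we show that repeating misclassified examples need not find them. With three or more classes, only fully connected structures have the property for all cardinalities of the predictors.

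**Keywords:** Bayesian networks, supervised classification, decision function, instance weighting, V-structure

## 1. Introduction

A classifier may be able to represent a decision function that its learning rule does not find. Minsky (1961) showed that naive Bayes with binary predictors is a linear classifier. Domingos and Pazzani (1997) observed that, trained on uniformly distributed instances, it nevertheless fails on some linearly separable concepts. Zhang et al. (2000) characterized the concepts learned under the uniform distribution, and showed that other sampling distributions can change the outcome. Jaeger (2003) proved that every linearly separable concept is representable, and pointed out that the negative results concern particular learning scenarios. Roos et al. (2005) gave a graphical condition under which a Bayesian network classifier is equivalent to logistic regression. Varando et al. (2015) characterized by polynomials the decision functions of Bayesian network-augmented naive Bayes (BAN) classifiers without V-structures. They set the training set aside, while remarking that estimated coefficients need not minimize the classification error.

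Several methods try to reduce that error by altering the counts. Littlestone and Mesterharm (1996) studied a Bayesian learner that is updated only on its mistakes. Su et al. (2008) added each example to the counts with a weight given by its current loss. Edwards and Lauritzen (2001) and Pérez et al. (2024) also allowed counts to be subtracted. In a related direction, Zhu (2013) designed data sets that teach a target to a Bayesian learner. To our knowledge, it has not been asked which structures always admit a weighting of the given examples whose counts produce an optimal classifier.

In this paper we answer that question for categorical predictors and symmetric Dirichlet smoothing. With two classes the answer is a condition on sets of four nodes, and it depends neither on the cardinalities nor on the amount of smoothing. Under this condition, the minimum training error among all classifiers with the given structure is attained by counting, after some examples have been repeated. No example is deleted, relabelled or invented.

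Section 2 fixes the notation. Section 3 proves the characterization for two classes and shows that mistake-driven repetition can run forever. Section 4 treats decision functions on the whole predictor space and problems with more than two classes. Section 5 gives our conclusions.

## 2. Preliminaries

The predictor $X_i$ takes values in $\Omega_i=\{0,\dots,m_i-1\}$, with $m_i\ge2$, and $\Omega=\Omega_1\times\dots\times\Omega_n$. Until Section 4.2 the class $C$ takes values in $\{-1,+1\}$. Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,n\}$. A *V-structure* is a triple $a\to v\leftarrow b$ with $a$ and $b$ non-adjacent, and $v$ is its *collider*. A *BAN model* on $\mathcal G$ is a strictly positive distribution

$$P(\mathbf x,c)=P(c)\prod_{i=1}^nP(x_i\mid \mathbf x_{\mathrm{pa}(i)},c).$$

Its log-odds are

$$r(\mathbf x)=\ln\frac{P(\mathbf x,+1)}{P(\mathbf x,-1)}=\beta_0+\sum_{i=1}^n\beta_i(x_i\mid\mathbf x_{\mathrm{pa}(i)}),$$

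where each $\beta_i$ is the logarithm of the ratio of the corresponding factors. The model classifies an example $(\mathbf x,c)$ *correctly* if $c\,r(\mathbf x)>0$, so ties count as errors. The next lemma is the sign condition behind Corollary 4 of Varando et al. (2015).

**Lemma 1** *A vector $\beta$ equals $(\ln(p_j/q_j))_j$ for positive probability vectors $p,q$ if and only if it is zero or has entries of both signs.*

**Proof** We need a positive probability vector $q$ with $\sum_jq_je^{\beta_j}=1$. It exists exactly when all the $e^{\beta_j}$ equal $1$, or when $1$ lies strictly between the smallest and the largest of them. ■

We regard $C$ as node $0$, with $m_0=2$ and no parents. A *context* $k$ of a node is a configuration of all its parents, including $C$ if the node is a predictor. A *cell* $(j,k)$ is a value of the node together with a context. A *weighting* is a function $w:\Omega\times\{-1,+1\}\to[0,\infty)$. We write $|w|$ for its total weight, and $w(k)$ and $w(j,k)$ for the weight that falls in a context and in a cell.

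Fix pseudo-counts $\lambda_0,\dots,\lambda_n>0$. The *fit* of $w$ is the BAN model $P_w$ whose table at node $i$ is

$$P_w(j\mid k)=\frac{w(j,k)+\lambda_i}{w(k)+m_i\lambda_i}.\tag{1}$$

Its log-odds are denoted by $r_w$. The Laplace and BDeu estimators both have this form. We write $D$ for the number of cells in all the tables together, and $\Lambda$ for the sum of the pseudo-counts over these cells.

A *training set* $\mathcal T$ is a nonempty finite multiset of examples, possibly with conflicting labels. Its multiplicities form a weighting $t$, and errors on $\mathcal T$ are always counted with these multiplicities.

**Definition 2** *A repetition of $\mathcal T$ is an integer weighting $w\ge t$ with the same support as $t$. For given cardinalities and pseudo-counts, $\mathcal G$ is trainable by repetition if every training set $\mathcal T$ has a repetition whose fit makes the minimum number of errors on $\mathcal T$ among all BAN models on $\mathcal G$.*

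**Example 1** Let $\mathcal T$ consist of the eight points of $\{0,1\}^3$, with only $(1,1,1)$ positive. Naive Bayes with the Laplace estimator gives this point the odds $\frac14(\frac32)^3<1$, and so misclassifies it. After one more copy of it is added, a point with $j$ ones has odds $\frac38(\frac{27}{16})^j(\frac9{20})^{3-j}$. These exceed $1$ for $j=3$ and are below $1$ otherwise.

## 3. Training by Repetition with Two Classes

**Definition 3** *A V-structure $a\to v\leftarrow b$ is terminal if every other node of $\mathcal G$ is either a parent of $v$ or a child of each of $a$, $b$ and $v$.*

**Theorem 4** *For two classes, any cardinalities $m_i\ge2$ and any pseudo-counts $\lambda_i>0$, the graph $\mathcal G$ is trainable by repetition if and only if all its V-structures are terminal.*

The two implications are proved, in stronger forms, as Theorems 9 and 10.

### 3.1 Auxiliary Results

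**Lemma 5** *If all the V-structures of $\mathcal G$ are terminal, then its nodes split into sets $U$ and $W$ such that the sub-graph on $U$ has no V-structures, the sub-graph on $W$ is fully connected, and every node of $U$ is a parent of every node of $W$.*

**Proof** If there is no V-structure, take $W=\emptyset$. Otherwise let $a\to v\leftarrow b$ be one. The last node in a topological order is not a parent of $v$, so it is $v$ or a child of $a$, $b$ and $v$. In either case it is the collider of a V-structure. That V-structure is terminal and the node has no children, so all other nodes are its parents. Put this node in $W$, delete it and apply induction. ■

The next fact is standard for decomposable models (Lauritzen, 1996). The *family* of a node consists of the node, its parents and $C$.

**Lemma 6** *Suppose that a predictor sub-graph has no V-structures, and let $\mu$ be any distribution of its predictors and the class. Let $Q$ be the product of the tables $\mu(j\mid k)$, taken to be uniform when $\mu(k)=0$. Then $Q$ and $\mu$ have the same marginal on every family.*

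**Proof** We use induction along a topological order, starting from $C$. The set $\mathrm{pa}(i)$ is fully connected, so it is empty or contained in the family of its last element. Hence $Q$ and $\mu$ agree on the contexts of $i$. Multiplying by $\mu(j\mid k)$ shows that they agree on its cells. ■

**Lemma 7 (Hartman and Stampacchia, 1966)** *Let $S$ be finite and nonempty, and let $g$ be a continuous map from the distributions on $S$ to $\mathbb R^S$. Then some distribution $\mu$ satisfies $g_e(\mu)\ge\sum_{e'}\mu(e')g_{e'}(\mu)$ for every $e\in S$.*

**Proof** Map $\mu$ to the point of the simplex nearest to $\mu-g(\mu)$. Brouwer's theorem gives a fixed point, at which $\langle g(\mu),\nu-\mu\rangle\ge0$ for every distribution $\nu$. Take $\nu$ concentrated at $e$. ■

### 3.2 Terminal V-Structures

We first show that a heavily weighted set of jointly classifiable examples always has a positive average margin under its own fit. Lemma 7 then supplies weights for which no example falls below the average. For the classifier that assigns a point to the nearer class mean, the analogous weights are given by the closest points of two convex hulls (Bennett and Bredensteiner, 2000).

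Assume that all the V-structures are terminal. Take $U$ and $W$ from Lemma 5, and write $\mathbf x=(\mathbf u,\mathbf z)$ accordingly. For a BAN model $R$, let $R^\circ$ be its marginal on $(\mathbf X_U,C)$. It is the product of the tables of the nodes in $U\cup\{0\}$.

Fix a training set $\mathcal T$ and a BAN model $P^*$. Let $S$ be the set of examples of $\mathcal T$ that $P^*$ classifies correctly, and assume $S\neq\emptyset$. Call $(\mathbf u,c)$ *full* if $(\mathbf u,\mathbf z,c)\in S$ for every $\mathbf z$. Summing over $\mathbf z$ shows that $(P^*)^\circ$ classifies every full pair correctly. We can therefore choose a positive multiple $h$ of its log-odds, and a number $\gamma\in(0,1]$, such that

$$|h|\le1\ \text{ everywhere},\qquad c\,h(\mathbf u)\ge\gamma\ \text{ for every full pair}.$$

Put

$$\kappa=\prod_{i\in W}\frac{\min(1,\lambda_i)}{|\mathcal T|+m_i\lambda_i},\qquad\eta=\min\left(\frac{\gamma^2}8,\frac{\kappa\gamma}4\right).$$

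**Lemma 8** *Let $\mu$ be a distribution on $S$, let $w_0$ be a weighting supported in $S$, and let*

$$N\ge\frac2\eta\Big((n+1)(|\mathcal T|+|w_0|)+\Lambda\Big).$$

*Then $w=t+w_0+N\mu$ satisfies $\mathbb E_\mu[c\,r_w(\mathbf x)]\ge\eta/2$.*

**Proof** Write $P=P_w$. A bar denotes exchange of the classes, so that $\bar P(\mathbf x,c)=P(\mathbf x,-c)$ is also a BAN model. For a BAN model $R$ define

$$\Delta_i(R)=\sum_k\mu(k)\,\mathrm{KL}\big(\mu(\cdot\mid k)\,\|\,R(\cdot\mid k)\big)\ge0,$$

where $\mathrm{KL}$ is the Kullback–Leibler divergence and $k$ ranges over the contexts of node $i$ with $\mu(k)>0$. Since $c\,r_w=\ln(P/\bar P)$, we have

$$\mathbb E_\mu[c\,r_w]=\sum_{i=0}^n\Delta_i(\bar P)-\sum_{i=0}^n\Delta_i(P).\tag{2}$$

Let $e_k=(t+w_0)(k)+m_i\lambda_i$. Equation (1) gives $P(j\mid k)\ge N\mu(j,k)/(N\mu(k)+e_k)$. The context $k$ therefore contributes at most

$$\mu(k)\ln\left(1+\frac{e_k}{N\mu(k)}\right)\le\frac{e_k}N$$

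to $\Delta_i(P)$. Summing over contexts and nodes,

$$\sum_{i=0}^n\Delta_i(P)\le\eta/2.\tag{3}$$

It remains to show that the first sum in (2) is at least $\eta$. Let $\varepsilon$ be the $\mu$-probability that $(\mathbf u,c)$ is not full.

*Case 1: $\varepsilon\le\gamma/4$.* Let $Q$ be given by Lemma 6 for the sub-graph on $U$ and the marginal of $\mu$. That lemma implies

$$\sum_{i\in U\cup\{0\}}\Delta_i(R)=\mathrm{KL}(Q\,\|\,R^\circ)\tag{4}$$

for every BAN model $R$. As $c\,h(\mathbf u)$ is a sum of functions of families, it also implies

$$\mathbb E_Q[c\,h]=\mathbb E_\mu[c\,h]\ge\gamma(1-\varepsilon)-\varepsilon\ge\gamma/2.$$

The expectation under $\bar Q$ is the negative of this one, so $\|Q-\bar Q\|_1\ge\gamma$. By (3), (4) and Pinsker's inequality $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$,

$$\|\bar Q-\bar P^\circ\|_1=\|Q-P^\circ\|_1\le\sqrt\eta\le\gamma/2.$$

Hence $\|Q-\bar P^\circ\|_1\ge\gamma/2$. Applying Pinsker's inequality and (4) again gives $\sum_i\Delta_i(\bar P)\ge\gamma^2/8\ge\eta$.

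*Case 2: $\varepsilon>\gamma/4$.* The parents of a node of $W$ are $C$, all of $U$ and all earlier nodes of $W$. The chain rule therefore gives

$$\sum_{i\in W}\Delta_i(\bar P)=\sum_{\mathbf u,c}\mu(\mathbf u,c)\,\mathrm{KL}\big(\mu(\cdot\mid\mathbf u,c)\,\|\,P(\cdot\mid\mathbf u,-c)\big),\tag{5}$$

where the divergences are between distributions of $\mathbf z$.

Fix a pair $(\mathbf u,c)$ of positive probability that is not full, and let $A=\{\mathbf z:(\mathbf u,\mathbf z,c)\in S\}$. Choose $\mathbf z^*\notin A$ with the largest weight $\omega=w(\mathbf u,\mathbf z^*,-c)$. The examples $(\mathbf u,\mathbf z,-c)$ with $\mathbf z\in A$ lie outside $S$, so their total weight is at most $|\mathcal T|$. Among those with $\mathbf z\notin A$, at most $|\mathcal T|$ have positive weight. The total weight of $(\mathbf u,-c)$ is thus at most $|\mathcal T|(1+\omega)$, and

$$P(\mathbf z^*\mid\mathbf u,-c)\ge\prod_{i\in W}\frac{\omega+\lambda_i}{|\mathcal T|(1+\omega)+m_i\lambda_i}\ge\kappa.$$

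Since $\mu(\cdot\mid\mathbf u,c)$ is supported in $A$, its divergence in (5) is at least $-\ln P(A\mid\mathbf u,-c)\ge\kappa$. Hence (5) is at least $\kappa\varepsilon\ge\eta$. ■

**Theorem 9** *Suppose that there are two classes and that all the V-structures of $\mathcal G$ are terminal. Let $\mathcal T$ be a training set and $P^*$ a BAN model on $\mathcal G$. Then some repetition of $\mathcal T$, adding copies of at most $D$ distinct examples, has a fit that is correct on every example of $\mathcal T$ on which $P^*$ is correct.*

*If $\mathcal G$ has no V-structures, and the log-odds of $P^*$ satisfy $c\,r^*(\mathbf x)\ge\gamma\max_\Omega|r^*|$ on those examples with $\gamma\in(0,1]$, then the number of added copies can be taken to be*

$$O\left(\frac{n|\mathcal T|+\Lambda}{\gamma^2}+\frac{n^2D^2}{\gamma^4}\right).$$

**Proof** We may assume $S\ne\emptyset$. Choose at most $D$ examples of $S$ that together meet every cell met by $S$. Let $w_0$ give each of them the weight $L=8(n+1)D/\eta$, and let

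$$N=\frac2\eta\big((n+1)(|\mathcal T|+LD)+\Lambda\big).$$

Apply Lemma 7 to the continuous map $g_{(\mathbf x,c)}(\mu)=c\,r_{t+w_0+N\mu}(\mathbf x)$. By Lemma 8, the resulting $\mu$ satisfies $g_e(\mu)\ge\eta/2$ for every $e\in S$.

A fit depends only on the $D$ cell weights. By Carathéodory's theorem for cones, there is a weighting $w_1$, supported on at most $D$ examples of $S$, with the same cell weights as $w_0+N\mu$. We take the repetition $w=t+\lceil w_1\rceil$.

Rounding adds at most $D$ to the weight of a cell, and it affects only cells of weight at least $L$. Every numerator in (1), and hence every denominator, is multiplied by a factor in $[1,1+D/L]$. The log-odds therefore change by at most $2(n+1)D/L=\eta/4$, and every example of $S$ remains correctly classified.

The cells of node $0$ show that $|w_1|=|w_0|+N$, so at most $N+LD+D$ copies are added. Without V-structures we take $W=\emptyset$, so that $\kappa=1$ and $\eta=\gamma^2/8$. This gives the stated bound. ■

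Choosing $P^*$ with the fewest errors on $\mathcal T$ proves the *if* part of Theorem 4.

### 3.3 Non-Terminal V-Structures

The obstruction uses the XOR function, the usual test of expressive power for these classifiers (Ling and Zhang, 2002). Here the XOR can be represented, but counting cannot produce the tables that represent it.

**Theorem 10** *Suppose that there are two classes and that $\mathcal G$ has a V-structure that is not terminal. Then there is a training set $\mathcal T$ on which some BAN model on $\mathcal G$ makes no error, while the fit of every weighting supported in $\mathcal T$ makes an error.*

**Proof** Let $a\to v\leftarrow b$ be the V-structure, and let $s$ be a fourth node that is neither a parent of $v$ nor a child of all three. Let $H$ be the set of common children of $a$ and $b$. If $s\in H$, then $s$ and $v$ are not adjacent.

We define a distribution $\nu$ on $\Omega$ in which the pair $(x_v,x_s)$ and the remaining coordinates are mutually independent. The coordinates $x_a,x_b$ are uniform on $\{0,1\}$, and each $x_i$ with $i\notin\{a,b,v,s\}$ is uniform on $\Omega_i$. The pair is distributed as follows.

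* If $s\notin H$, then $x_v$ is uniform and $x_s=\min(x_v,1)$.
* If $s\in H$, then $x_v=\lfloor m_v\theta\rfloor$ and $x_s=\lfloor m_s(1-\theta)\rfloor$, with $\theta$ uniform on $(0,1)$. Both coordinates are uniform, and they are never both zero.

In both cases, every $x_i$ with $i\in H$ is uniform and independent of $\mathbf x_{\mathrm{pa}(i)}$. Let $\mathcal T$ be the support of $\nu$, labelled by $\chi(\mathbf x)=(-1)^{x_a+x_b}$.

We first give a model without errors. If $s\notin H$, let $\sigma(0)=1$ and $\sigma(j)=-1$ for $j>0$, and put

$$\beta_v=\chi+2\sigma(x_v),\qquad\beta_s=-2\sigma(x_s).$$

If $s\in H$, let $\tau(0)=-1$ and $\tau(j)=2$ for $j>0$, and put

$$\beta_v=\chi\,\tau(x_v),\qquad\beta_s=\chi\,\tau(x_s).$$

All other terms are zero. By Lemma 1 these terms come from a BAN model on $\mathcal G$, and $\chi r\ge1$ on $\mathcal T$.

Now let the $\beta_i$ be the terms of $r_w$, for a weighting $w$ supported in $\mathcal T$. If $i\notin H$, the family of $i$ omits $a$ or $b$. Flipping the omitted coordinate preserves $\nu$ and $\beta_i$ and changes the sign of $\chi$, so $\mathbb E_\nu[\chi\beta_i]=0$.

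If $i\in H$, then $\mathbf x_{\mathrm{pa}(i)}$ determines the label. The context $(\mathbf x_{\mathrm{pa}(i)},-\chi)$ has weight zero, so its table is uniform, and

$$\chi\beta_i=\ln\big(m_iP_w(x_i\mid\mathbf x_{\mathrm{pa}(i)},\chi)\big).$$

By Jensen's inequality, the mean of this expression over a uniform $x_i$ is at most zero. Adding the terms gives $\mathbb E_\nu[\chi r_w]\le0$, so some example is not classified correctly. ■

This completes the proof of Theorem 4.

**Remark 11** *The proof bounds each term separately. The failure therefore persists if the class prior is chosen freely and each fitted table is raised to a nonnegative exponent depending on the node, as in weighted naive Bayes.*

The loss can be a large fraction of the training set.

**Corollary 12** *Let $\mathcal G$ consist of $a\to v\leftarrow b$ and an isolated node $s$, with $m_v=m_s=2$ and $m_a=m_b=m$. There is a two-class training set on which some BAN model makes no error, while the fit of every weighting supported in it has error rate at least $1/4-o(1)$ as $m\to\infty$.*

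**Proof** Take the $2m^2$ points with $x_s=x_v$, labelled by a function $\chi(x_a,x_b)$ with values $\pm1$. The first model in the previous proof makes no error, whatever $\chi$ is.

For a fit, the two margins above a pair $(x_a,x_b)$ add up to at most $\chi g$, where

$$g=2\beta_0+2\beta_a(x_a)+2\beta_b(x_b)+\beta_s(0)+\beta_s(1).$$

So there is an error above every pair with $\chi g\le0$. After a small constant perturbation that removes its zeros, the sign of $g$ is a naive Bayes decision function of $(x_a,x_b)$. There are at most $2\sum_{k\le2m-2}\binom{m^2-1}k=2^{O(m\log m)}$ such functions (Varando et al., 2015, Corollary 18). By Hoeffding's inequality and a union bound, some $\chi$ agrees with each of them on at most $(1/2+o(1))m^2$ pairs. ■

### 3.4 Mistake-Driven Repetition

The obvious way to look for a good repetition is to keep adding a copy of a misclassified example. This procedure need not stop, even when Theorem 9 provides a repetition without errors.

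**Proposition 13** *Let $\mathcal G$ consist of three disjoint stars on binary predictors, each a root with $20$ children, and fix the pseudo-counts. There is a training set, labelled by the majority of the three roots, to which copies of its examples can be added forever, each misclassified by the current fit when it is added.*

**Proof** For $y>0$ let $\xi(y)=\lfloor\log_4y\rfloor\bmod2$, and let $F_j(y)$ be the fraction of $(0,y]$ on which $\xi=j$. Write $y=4^q\theta$ with $q$ an integer and $1\le\theta<4$. The value opposite to $\xi(y)$ occupies a length $\frac45\,4^q$ of $(0,y]$. Thus $F_{\xi(y)}(y)$ depends only on $\theta$, and

$$J(y):=\frac{F_{\xi(y)}(y)}{F_{1-\xi(y)}(y)}=\frac{5\theta-4}4\in\left[\tfrac14,4\right).$$

Let $\rho=4^{1/20}<1.08$. We define examples number $\ell=1,2,\dots$ as follows. The roots cycle through the six non-constant binary triples, and the class is $+1$ when their majority is $1$. A star *agrees* if its root equals the majority. Put $y_k=\rho^k\ell$ and $\xi_k=\xi(y_k)$ for $0\le k\le20$. Child $k$ takes the value $\xi_{k-1}$ in an agreeing star and $\xi_k$ in a disagreeing star.

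Consider the fit of the examples before number $\ell$. Each context occurs along a union of residue classes modulo $6$, and each $\xi_k$ has changed $O(\log\ell)$ times. Up to $o(1)$, the table of child $k$ is therefore $F(y_{k-1})$ in agreeing contexts and $F(y_k)$ in disagreeing contexts.

We compute the odds of the true class of example $\ell$, up to a factor $1+o(1)$. The class prior contributes $1$ and the roots contribute $2\cdot2\cdot\frac12=2$. Since $y_{20}=4y_0$, we have $F_{\xi_0}(y_0)=F_{\xi_{20}}(y_{20})$. Also $\xi_k\ne\xi_{k-1}$ for exactly one index $k=p$, and $y_p$ has $\theta<\rho$. The children of each of the two agreeing stars contribute

$$\prod_{k=1}^{20}\frac{F_{\xi_{k-1}}(y_{k-1})}{F_{\xi_{k-1}}(y_k)}=\prod_{k=1}^{20}\frac{F_{\xi_k}(y_k)}{F_{\xi_{k-1}}(y_k)}=J(y_p)<0.35.$$

Those of the disagreeing star contribute

$$\prod_{k=1}^{20}\frac{F_{\xi_k}(y_k)}{F_{\xi_k}(y_{k-1})}=J(y_{p-1})<4.$$

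The odds are at most $0.98+o(1)$, so every sufficiently late example is misclassified. As training set, take an initial segment that is long enough for this and that contains each of the finitely many distinct examples. ■

## 4. Expressive Power of Counting

### 4.1 Decision Functions

Call $f:\Omega\to\{-1,+1\}$ *representable* on $\mathcal G$ if $f=\operatorname{sgn}(r)$ for some BAN model. Call it *learnable* if that model can be taken to be the fit of a training set labelled by $f$.

**Corollary 14** *If all the V-structures of $\mathcal G$ are terminal, then every representable decision function is learnable.*

**Proof** Apply Theorem 9 to the training set $\{(\mathbf x,f(\mathbf x)):\mathbf x\in\Omega\}$. ■

Without V-structures, the polynomials of Varando et al. (2015, Theorem 10) thus describe exactly the functions that counting can learn from correctly labelled data. The corollary is false for general graphs.

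**Example 2** Take four binary predictors with arcs $a\to v\leftarrow b$ and $v\to s$. Let $f(x_a,x_b,x_v,x_s)=+1$ if and only if $x_a\ne x_b$, except that $f(1,0,0,0)=-1$. Write $g_{x_ax_b}=\beta_0+\beta_a(x_a)+\beta_b(x_b)$.

The function is representable. Take $\beta_0=-1$, $\beta_a=(1,-1)$, $\beta_b=(-1,1)$, $\beta_s(\cdot\mid0)=(-5,5)$ and $\beta_s(\cdot\mid1)=(0,0)$, together with the following terms.

| $(x_a,x_b)$ | $g$ | $\beta_v$ at $x_v=0$ | $\beta_v$ at $x_v=1$ |
|---|---|---|---|
| $(0,0)$ and $(1,1)$ | $-1$ | $-10$ | $1/2$ |
| $(0,1)$ | $1$ | $10$ | $-1/2$ |
| $(1,0)$ | $-3$ | $-1$ | $4$ |

Now suppose that $f$ is induced by the fit of a weighting supported on examples labelled by $f$. Let $B_j=\max\beta_s(\cdot\mid j)$, which is nonnegative by Lemma 1.

When $x_a=x_b$ there is no positive example, so the positive table of $v$ is uniform and $\beta_v(0\mid x_a,x_b)+\beta_v(1\mid x_a,x_b)\ge0$. Adding the inequalities $g+\beta_v(j\mid x_a,x_b)+B_j<0$ for $j=0,1$ gives $2g<-B_0-B_1$. Hence $g_{00}+g_{11}<-B_0-B_1$.

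Above $(0,1)$, choosing values of $x_v$ and $x_s$ with nonpositive terms gives $g_{01}>0$. Above $(1,0)$, choose $j$ with $\beta_v(j\mid1,0)\le0$. Then $f(1,0,j,1)=+1$ gives $g_{10}>-B_j$. These inequalities contradict $g_{00}+g_{11}=g_{01}+g_{10}$, so $f$ is not learnable.

### 4.2 More Than Two Classes

Let $C$ now take values in $\{1,\dots,m_0\}$. An example $(\mathbf x,c)$ is classified correctly if $P(\mathbf x,c)>P(\mathbf x,c')$ for all $c'\ne c$. Equation (1) and Definition 2 are unchanged. In this setting even naive Bayes can fail.

**Theorem 15** *Suppose that there are at least three classes. A fully connected graph is trainable by repetition. A graph with non-adjacent nodes $a,b$ such that $m_a\ge4$ and $m_b\ge6$ is not. Hence $\mathcal G$ is trainable by repetition for all cardinalities if and only if it is fully connected.*

**Proof** Let $\mathcal G$ be fully connected. For each instance in $\mathcal T$ select a most frequent label, and add $N$ copies of each selected example. By the chain rule, the fit tends to the uniform distribution on the selected examples as $N\to\infty$. For large $N$ it classifies them all correctly, which is optimal.

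For the second statement, consider the twelve labelled pairs in Table 1. Each of the classes $1,2,3$ occurs exactly once in every row, and every column contains two different classes.

| $x_a\backslash x_b$ | 0 | 1 | 2 | 3 | 4 | 5 | $(\alpha_1,\alpha_2,\alpha_3)$ |
|---|---|---|---|---|---|---|---|
| 0 | 1 | 2 | 3 | | | | $(1,0,2)$ |
| 1 | | | | 2 | 3 | 1 | $(6,2,1)$ |
| 2 | | 1 | | | 2 | 3 | $(4,2,0)$ |
| 3 | 2 | | 1 | 3 | | | $(0,0,0)$ |

Table 1: Class labels and row scores in the proof of Theorem 15

Let $A$ consist of $a$, $b$ and their ancestors. Form $\mathcal T$ by extending each entry with zeros on $A\setminus\{a,b\}$ and with all possible values outside $A$.

If a column has class $c$ in row $j$ and class $c'$ in row $j'$, the table shows that

$$\alpha_c(j)-\alpha_{c'}(j)>\alpha_c(j')-\alpha_{c'}(j').$$

For that column, choose scores $\alpha'$ with $\alpha'_{c'}-\alpha'_c$ strictly between these two numbers, and give all other classes sufficiently negative scores. Set all unspecified scores to zero. Then $P(\mathbf x,c)\propto\exp(\alpha_c(x_a)+\alpha'_c(x_b))$ is a naive Bayes model, and hence a BAN model on $\mathcal G$, without errors on $\mathcal T$.

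Suppose that the fit of a weighting $w$ supported in $\mathcal T$ also makes no error. Let

$$p_c(j,k)=P_w(X_a=j,\ X_b=k,\ \mathbf X_{A\setminus\{a,b\}}=\mathbf 0,\ C=c).$$

Summing over the coordinates outside $A$ shows that, at each entry of the table, the listed class has the strictly largest $p_c$. We call this value the *score* of the entry.

By acyclicity, no node of $A$ is a common child of $a$ and $b$. Equation (1) therefore gives

$$p_c(j,k)=\pi_c\,\varphi_a\big(w(X_a=j,C=c)\big)\,\varphi_b\big(w(X_b=k,C=c)\big),$$

where $\pi_c>0$ does not depend on $j$ or $k$,

$$\varphi_a(y)=(y+\lambda_a)\prod_{i\in A:\ a\to i}\frac{y+\lambda_i}{y+m_i\lambda_i},$$

and $\varphi_b$ is defined likewise. Both functions are positive and increasing. A class occurs at most once in each row and column, so an entry of class $c$ and total weight $y$ has score $\pi_c\varphi_a(y)\varphi_b(y)$.

Take an entry $(j,k)$ with the smallest score. Its column contains an entry of another class $c'$, of weight $y''$. Its row also contains an entry of class $c'$, of weight $y'$. With $y=\min(y',y'')$,

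$$p_{c'}(j,k)=\pi_{c'}\varphi_a(y')\varphi_b(y'')\ge\pi_{c'}\varphi_a(y)\varphi_b(y).$$

The right-hand side is the score of an entry, and so is at least the score of $(j,k)$. The listed class is therefore not strictly largest at $(j,k)$, a contradiction. ■

## 5. Conclusions

We have determined when smoothed counting, with freedom to repeat examples, attains the same training error as a free choice of the tables of a BAN classifier. With two classes this happens for every training set exactly when all V-structures are terminal. For naive Bayes and tree augmented naive Bayes, any gap in training error between counting and discriminative learning can therefore be removed by changing multiplicities alone. A non-terminal V-structure prevents this, and so can a third class.

Two questions remain open. First, our repetitions come from Brouwer's theorem, and we do not know whether they can be found in polynomial time once $P^*$ is given. Second, Corollary 14 and Example 2 do not determine all the graphs on which every representable decision function on the whole of $\Omega$ is learnable. That class may be larger than the one in Theorem 4.
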